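# LAPS: A Square-Root Law for the Communication Complexity of Distributed Constraint Optimisation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much communication is needed to solve a distributed constraint optimisation problem to within a fixed fraction $\epsilon$ of its total weight. For bounded arity and domain size, and a pseudo-tree of depth $d$, we give a sampling algorithm, LAPS, in which every link carries $2^{O(\sqrt d\log d)}$ words, whatever the number of agents. We prove that every protocol needs $2^{\Omega(\sqrt d)}$ bits, so the exponent is optimal up to the logarithm. No such saving is possible in terms of the width $w$ of the pseudo-tree, for which we prove a lower bound of $2^{w^{1-O(\epsilon)}}$. None of these bounds relies on a complexity hypothesis. As a consequence, non-convex $d$-stage stochastic programs with finitely many actions and Lipschitz costs have sample complexity $2^{\tilde\Theta(\sqrt d)}$.

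## 1 Introduction

In meeting scheduling, sensor coordination and channel allocation, many agents must minimise a sum of costs, each known to only a few of them. Such a task is a distributed constraint optimisation problem (DCOP). The agents are usually arranged in a pseudo-tree, and the scarce resource is the capacity of its links.

Dynamic programming solves a DCOP exactly, but its tables are exponential in the width of the pseudo-tree, and so in the worst case in its depth. Ottens et al. (2017) proposed DUCT, which samples the search space and stops at a nearly optimal solution. In their experiments it communicated much less than dynamic programming. Their regret bounds, however, need an assumption on the number of good solutions and involve the size of the search space. This leaves a basic question open. Can approximation remove the exponential cost of communication on every instance, and if so, what cost remains?

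In this paper we answer the question for finite costs, with regret normalised as in DUCT. Fix the arity, the domain size and a small regret $\epsilon$.

- On pseudo-trees of **depth** $d$, it is enough to send $2^{O(\sqrt d\log d)}$ words per link, and $2^{\Omega(\sqrt d)}$ bits are necessary.
- On pseudo-trees of **width** $w$, it is necessary to send $2^{w^{1-O(\epsilon)}}$ bits.

Thus sampling takes a square root of the exponent in terms of depth, but cannot do so in terms of width. The saving is in communication and samples. Local computation remains exponential in $d$.

Section 1.1 reviews earlier work and Section 2 fixes the model. Section 3 presents the algorithm. Section 4 states the bounds and their consequences, and Section 5 concludes. The longer proofs are in Appendix A.

### 1.1 Related work and our contribution

DPOP (Petcu and Faltings, 2005) sends tables with up to $v^w$ entries, where $v$ is the domain size. Approximate variants cap the dimension of the tables and bound the resulting error (Brito and Meseguer, 2010; Okimoto et al., 2011). They do not guarantee small error with subexponential messages. Neither do the sampling methods DUCT and Distributed Gibbs (Nguyen et al., 2013).

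A DCOP on a pseudo-tree can be read as a planning problem in which chance chooses the branch. Sparse sampling (Kearns et al., 2002) and scenario trees (Shapiro, 2006) then give sample bounds that are independent of the number of agents, but at least exponential in $d$. The closest work to our upper bound is that of Cetin et al. (2025) and Zhang and Jaillet (2025). They avoid this dependence for convex problems, and the former also for packing problems whose relaxations can be rounded. They define a gradient method on the whole tree and evaluate only the iterates that one decision needs. We borrow this lazy evaluation. General DCOPs are not convex, and our lower bound shows that their horizon-free guarantees cannot extend to them.

Two other ingredients of LAPS are known. Its update is a reward-weighted EM step (Dayan and Hinton, 1997), which we analyse like exponential weights (Cesa-Bianchi and Lugosi, 2006), with one learner per state as in Even-Dar et al. (2009). Its value tables are made Lipschitz by inf-convolution, as in Zhang and Sun (2022). Our contribution is to regularise at only about $\sqrt d$ levels, and to let all the layers between them learn simultaneously. The number of layers and the number of learning rounds then add, rather than multiply, in the depth of the recursion.

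The lower bounds turn an interactive proof into a DCOP. The connection between such proofs and stochastic optimisation was developed by Condon et al. (1997) and Arnon et al. (2022), who used it to prove computational hardness. Our protocol is a variant of sum-check (Lund et al., 1992), combined with the row-combination test of Ames et al. (2017). What is new is a protocol of length $O(\ell^2)$ that looks up a table of size $2^\ell$ and stays sound when a constant fraction of its messages is rewritten afterwards. The width bound also uses shortcuts on a line (Alon and Schieber, 1987) and is related to depth-robust graphs (Schnitger, 1983).

## 2 Distributed Constraint Optimisation

**Definition 1 (Normalised DCOP).** Each agent $u$ owns a variable $x_u$, whose domain $D_u$ has at most $v\ge2$ values. The objective is
$$f(\mathbf x)\triangleq\sum_\omega p_\omega\,g_\omega(\mathbf x).$$
The weights $p_\omega$ are positive and sum to one. Each constraint $g_\omega$ takes values in $[0,1]$ and depends on at most $r\ge 1$ variables, its *scope*. We write $f^*\triangleq\min f$ and call $f(\mathbf x)-f^*$ the *regret* of $\mathbf x$.

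Every DCOP with finite costs takes this form after the normalisation of Ottens et al. (2017, Section 3.3). We do not treat hard constraints.

### 2.1 Agent communication

**Definition 2 (Pseudo-tree).** A pseudo-tree is a rooted tree on the agents in which every scope lies on a path from the root. Its *depth* is the largest number of agents on such a path. The *separator* of $u$ is the set of its proper ancestors that share a constraint with $u$ or with a descendant of $u$. The *width* is the largest size of a separator.

One often also asks that every tree link be an edge of the constraint graph. Adding identically zero constraints achieves this and raises the width by at most one.

Each constraint is held by the lowest agent in its scope, and messages travel along tree links. Upper bounds count *words*, where a word is an identifier, a real number or the table of one constraint. Local arithmetic is exact.

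Lower bounds count bits in the worst case. They allow any number of rounds, shared randomness and unlimited computation. They also give every agent the tree, all scopes and all weights for free.

## 3 Layered Policy Sampling

LAPS has integer parameters $L$, $K$ and $M$. We first define a family of random tables on the whole tree. These tables are never transmitted. Section 4.2 shows that an agent can reconstruct its own tables from few samples.

### 3.1 Layers and weights

Let $n\triangleq\lceil d/L\rceil$ and place the root on level $1$. For each constraint $\omega$, attach below its holder a private path of dummy nodes, ending in a leaf $\omega$ on level $nL+1$. Dummy nodes have one-element domains and are simulated by the holder. Agents with no such leaf below them occur in no constraint and are discarded.

*Layer* $i\le n$ consists of levels $(i-1)L+1,\dots,iL$, and layer $n+1$ consists of the leaves. A *head* is a node on the first level of a layer. For $u$ in layer $i\le n$, the *exits* of $u$ are the heads of layer $i+1$ below it. A *context* of a node is an assignment to its proper ancestors.

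For $i\le n$, define
$$\lambda_i(\omega)\triangleq\tfrac1n+\bigl|\{\text{variables of }g_\omega\text{ in layer }i\}\bigr|.$$
Let $p(u)$ be the total weight of the leaves below or equal to $u$, and let $\lambda_i(u)$ be the $p$-weighted average of $\lambda_i(\omega)$ over these leaves. One upward pass computes these numbers.

For contexts $a,a'$ of a head $h$ in layer $i$, put
$$\delta_h(a,a')\triangleq\sum_{j<i}\lambda_j(h)\,\mathbb I\{a\text{ and }a'\text{ differ in layer }j\}.$$
The analysis uses the bound on the arity only through the inequalities
$$|g_\omega(a)-g_\omega(a')|\le\delta_\omega(a,a'),\qquad\sum_{i\le n}\lambda_i(\omega)\le r+1.\tag{1}$$

A node $u$ in layer $i$ has two distributions on its exits:
$$P_u(e)\triangleq\frac{p(e)}{p(u)},\qquad Q_u(e)\triangleq\frac{p(e)\lambda_i(e)}{p(u)\lambda_i(u)}.$$
They are sampled by walking down the tree and choosing each child with probability proportional to $p$ or to $p\lambda_i$, respectively.

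### 3.2 The tables

In round $k=1,\dots,K$, each non-leaf node $u$ has a *policy* $\pi_u^k(\cdot\mid a)$, a distribution on $D_u$ for every context $a$. The policies $\pi^1_u$ are uniform. Each head $h$ has a *value table* $W_h^k$ indexed by its contexts. At the leaves, $W_\omega^k\triangleq g_\omega$.

Let $e$ be an exit of $u$. Starting from a context $a$ of $u$, let the nodes from $u$ down to the parent of $e$ draw their values in turn from their round-$k$ policies. This gives a random context of $e$, whose law we denote by $\pi^k_{u\to e}(a)$.

A round has two steps. All draws of exits are independent.

**Evaluation.** Working upwards, each non-leaf head $h$ draws $e_1,\dots,e_M\sim P_h$ and sets
$$\hat U_h^k(a)\triangleq\frac1M\sum_{m=1}^M\mathbb E_{c\sim\pi^k_{h\to e_m}(a)}W^k_{e_m}(c),\qquad W_h^k(a)\triangleq\min_{a'}\bigl\{\hat U^k_h(a')+\delta_h(a,a')\bigr\}.\tag{2}$$
The minimum lets a subtree act as if its ancestors had chosen $a'$, at a price that covers the discrepancy.

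**Improvement.** Each node $u$, in a layer $i\le n$, draws a single exit $e\sim Q_u$ and sets
$$\pi_u^{k+1}(b\mid a)\triangleq\frac{\mathbb E\bigl[\mathbb I\{c_u=b\}\exp(-\eta W_e^k(c)/\lambda_i(e))\bigr]}{\mathbb E\bigl[\exp(-\eta W_e^k(c)/\lambda_i(e))\bigr]},\qquad c\sim\pi^k_{u\to e}(a),\tag{3}$$
where $\eta\triangleq\sqrt{8L\ln v/K}$.

The expectations over $c$ are computed exactly, and the same exits serve all contexts. The draws therefore depend on the weights and scopes, but not on the cost values.

### 3.3 Choosing values

**Algorithm 1: LAPS.** The root draws $k$ uniformly from $\{1,\dots,K\}$ and starts with the empty context. On receiving $(k,a)$, agent $u$ proceeds as follows.

1. Reconstruct $\pi_u^k$, and also $\hat U_u^k$ if $u$ is a head.
2. If $u$ is a head, replace $a$ by a minimiser $a'$ in (2).
3. Draw the final value $x_u\sim\pi_u^k(\cdot\mid a)$.
4. Send $k$ and the context $a$ extended by $x_u$ to every child.

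Step 2 changes only the context passed down. The ancestors keep the values they have chosen.

## 4 Theoretical Analysis

We start with the lower bounds, and then bound the regret and communication of LAPS.

**Theorem 1.** *There is a constant $\epsilon_0>0$ with the following property. For every large $d$, there is a family of DCOPs with $v=3$ and $r=2$, on a common pseudo-tree of depth at most $d$, on which every protocol with expected regret at most $\epsilon_0$ sends $2^{\Omega(\sqrt d)}$ bits over some link.*

**Theorem 2.** *There are constants $C,\epsilon_1>0$ with the following property. For every $\epsilon\in(0,\epsilon_1]$ and every $w$ that is large enough in terms of $\epsilon$, there is a family of DCOPs with $v=3$ and $r=2$, on a common pseudo-tree of width at most $w$, on which every protocol with expected regret at most $\epsilon$ sends $2^{w^{1-C\epsilon}}$ bits over some link.*

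Within each family, the instances differ only in their unary constraints. Both bounds also apply to the number of constraints that a centralised algorithm must inspect to estimate $f^*$ to the stated accuracy with probability $3/4$.

In the proofs, two subtrees each encode a subset of $\{0,1\}^\ell$, and any good solution must name a common element. Depth $O(\ell^2)$ suffices for this, and so does width $\ell^{1+O(\epsilon)}$. The details are in Appendices A.2–A.4.

### 4.1 Analysis of LAPS

**Theorem 3.** *On every DCOP with a pseudo-tree of depth at most $d$, the output of LAPS satisfies*
$$\mathbb E f(\mathbf x)-f^*\le(r+1)\sqrt{\frac{L\ln v}{2K}}+n\sqrt{\frac{d\ln v}{2M}}.$$

The first term is the cost of learning. By (2), layer $i$ can change the value at an exit by at most $\lambda_i$, and these ranges sum to at most $r+1$ on average. Hence the term does not grow with the number of layers, and $K$ need only be of order $L$. The second term is the sampling error in (2). The proof is in Appendix A.1.

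### 4.2 Communication complexity

**Theorem 4.** *Let $\epsilon\in(0,1]$, $\kappa\triangleq(r+1)^2\ln v/\epsilon^2$ and $d\ge\kappa$. Choose*
$$L=\bigl\lceil\sqrt{d/\kappa}\,\bigr\rceil,\qquad K=\lceil2\kappa L\rceil,\qquad M=\lceil2\kappa n^2d\rceil.$$
*Then LAPS has expected regret at most $\epsilon$. The number of constraints read by each agent, and the number of words carried by each link, are at most*
$$d^{O(\sqrt{\kappa d})}=\exp\Bigl(O\bigl(\tfrac r\epsilon\sqrt{d\ln v}\,\ln d\bigr)\Bigr),$$
*where the implied constants are absolute.*

*Proof.* Each term in Theorem 3 is at most $\epsilon/2$.

For nodes in layer $i$, give $\pi_u^k$ the rank $k+n-i$, and give $W_h^k$, together with $\hat U_h^k$, the rank $k+n+1-i$. All ranks lie between $1$ and $K+n$. By (2) and (3), each table is either given outright or computed from at most $B\triangleq M(L+1)$ tables whose rank is smaller by one. Unfolding the definition of a table therefore reaches at most $S\triangleq B^{K+n}$ tables, all belonging to the subtree of its owner.

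In step 1, the agent carries out this unfolding for at most two tables. For each table reached, it asks the owner for the sampled paths, with their weights and domain sizes, or for the constraint if the owner is a leaf. An owner makes each draw on the first request and stores it for later requests. This takes $d^{O(1)}$ words per table, after which the agent evaluates (2) and (3) locally.

A link serves only the at most $d$ agents above it, so it carries $d^{O(1)}S$ words. Finally, $d\ge\kappa$ gives $B=d^{O(1)}$ and $K+n\le7\sqrt{\kappa d}$. ∎

Each agent performs $v^{O(d)}S$ arithmetic operations to reconstruct its tables. On the instances of Theorem 1, the weights are public and every other word has $O(d)$ bits. Theorems 1 and 4 therefore match up to the factor $\log d$ in the exponent.

### 4.3 Tables, pathwidth and planning

In this section $v$, $r$ and $\epsilon$ are fixed. The proofs are in Appendix A.5.

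The first consequence is that a whole dynamic programming table, with up to $v^d$ entries, can be replaced by a much shorter message.

**Corollary 1.** *Let the pseudo-tree have depth $d$, and let the constraints also depend on at most $d$ external variables $\mathbf y$, such as a separator. From $2^{O(\sqrt d\log d)}$ sampled constraints one can compute a function that, with probability at least $3/4$, is within $2\epsilon$ of $\min_{\mathbf x}f(\mathbf y,\mathbf x)$ for all $\mathbf y$ simultaneously.*

The square root also holds for the pathwidth of the constraint graph.

**Corollary 2.** *If the constraint graph has pathwidth $k$, then removing constraints of total weight at most $\epsilon$ leaves a DCOP with a pseudo-tree of depth at most $8r(k+1)/\epsilon^2+1$. Given the scopes and weights, $f^*$ can thus be estimated within $3\epsilon$, with probability at least $3/4$, from $2^{O(\sqrt k\log k)}$ sampled constraints.*

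The proof uses the shifting technique of Hochbaum and Maass (1985). Dvořák and Sereni (2020) study the analogous deletion question for graphs of bounded treewidth. Since pathwidth is less than depth, Theorem 1 shows that $2^{\Omega(\sqrt k)}$ samples are needed.

Finally, consider a $d$-stage stochastic program. A finitely supported process $\xi=(\xi_1,\dots,\xi_{d+1})$ has arbitrary dependence across time and is unaffected by the planner. At stage $t\le d$, the planner sees $\xi_1,\dots,\xi_t$ and picks one of $v$ actions. The final cost $g(\xi,\cdot)\in[0,1]$ changes by at most $r/d$ when one action is changed. Given a history, a simulator returns a conditional sample of $\xi$ together with the function $g(\xi,\cdot)$. Regret is measured against the best non-anticipating policy.

**Corollary 3.** *Expected regret $\epsilon$ can be achieved with $2^{O(\sqrt d\log d)}$ simulator calls. For $v=2$, $r=1$ and a small constant $\epsilon$, every planner needs $2^{\Omega(\sqrt d)}$ calls in the worst case.*

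## 5 Conclusions

For constant normalised regret, the communication complexity of a DCOP on a pseudo-tree of depth $d$ is $2^{\tilde\Theta(\sqrt d)}$. This gives a worst-case basis for the idea behind DUCT, that sampling can communicate far less than dynamic programming. It also shows where the idea stops, since no comparable saving exists in terms of width.

LAPS is not meant as a practical solver. Its constants are large, and we have not tested it experimentally. Two gaps remain: the factor $\log d$ between Theorems 1 and 4, and whether $2^{o(w)}$ words suffice for each fixed $\epsilon$.

## References

N. Alon and B. Schieber. 1987. Optimal preprocessing for answering on-line product queries. Technical report, Tel Aviv University.

S. Ames, C. Hazay, Y. Ishai, and M. Venkitasubramaniam. 2017. Ligero: Lightweight sublinear arguments without a trusted setup. In *CCS*.

G. Arnon, A. Chiesa, and E. Yogev. 2022. Hardness of approximation for stochastic problems via interactive oracle proofs. In *CCC*.

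E. Ben-Sasson and M. Sudan. 2008. Short PCPs with polylog query complexity. *SIAM J. Comput.* 38(2).

I. Brito and P. Meseguer. 2010. Cluster tree elimination for distributed constraint optimization with quality guarantees. *Fundamenta Informaticae* 102.

N. Cesa-Bianchi and G. Lugosi. 2006. *Prediction, Learning, and Games*. Cambridge University Press.

S. Cetin, Y. Chen, and D. A. Goldberg. 2025. Online stochastic packing and combinatorial allocation with general correlations. arXiv:2508.13458.

A. Condon, J. Feigenbaum, C. Lund, and P. Shor. 1997. Random debaters and the hardness of approximating stochastic functions. *SIAM J. Comput.* 26(2).

P. Dayan and G. E. Hinton. 1997. Using expectation-maximization for reinforcement learning. *Neural Computation* 9(2).

I. Dinur. 2007. The PCP theorem by gap amplification. *J. ACM* 54(3).

Z. Dvořák and J.-S. Sereni. 2020. On fractional fragility rates of graph classes. *Electron. J. Combin.* 27(4). arXiv:1907.12634.

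E. Even-Dar, S. M. Kakade, and Y. Mansour. 2009. Online Markov decision processes. *Math. Oper. Res.* 34(3).

D. S. Hochbaum and W. Maass. 1985. Approximation schemes for covering and packing problems in image processing and VLSI. *J. ACM* 32(1).

B. Kalyanasundaram and G. Schnitger. 1992. The probabilistic communication complexity of set intersection. *SIAM J. Discrete Math.* 5(4).

M. Kearns, Y. Mansour, and A. Y. Ng. 2002. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning* 49.

C. Lund, L. Fortnow, H. Karloff, and N. Nisan. 1992. Algebraic methods for interactive proof systems. *J. ACM* 39(4).

D. T. Nguyen, W. Yeoh, and H. C. Lau. 2013. Distributed Gibbs: A memory-bounded sampling-based DCOP algorithm. In *AAMAS*.

T. Okimoto, Y. Joe, A. Iwasaki, and M. Yokoo. 2011. Pseudo-tree-based algorithm for approximate distributed constraint optimization with quality bounds. In *AAMAS*.

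B. Ottens, C. Dimitrakakis, and B. Faltings. 2017. DUCT: An upper confidence bound approach to distributed constraint optimization problems. *ACM Trans. Intell. Syst. Technol.* 8(5).

A. Petcu and B. Faltings. 2005. A scalable method for multiagent constraint optimization. In *IJCAI*.

G. Schnitger. 1983. On depth-reduction and grates. In *FOCS*.

A. Shapiro. 2006. On complexity of multistage stochastic programs. *Oper. Res. Lett.* 34(1).

D. A. Spielman. 1996. Linear-time encodable and decodable error-correcting codes. *IEEE Trans. Inform. Theory* 42(6).

J. Zhang and P. Jaillet. 2025. Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. arXiv:2506.15392.

S. Zhang and X. A. Sun. 2022. Stochastic dual dynamic programming for multistage stochastic mixed-integer nonlinear optimization. *Math. Program.* 196.

## A Appendix

### A.1 Theorem 3

By induction, all value tables have entries in $[0,1]$. They also satisfy
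$$|W_h^k(a)-W_h^k(a')|\le\delta_h(a,a').\tag{4}$$
For leaves this is (1). For other heads it follows from (2) and the triangle inequality.

Define
$$U_h^k(a)\triangleq\mathbb E_{e\sim P_h}\,\mathbb E_{c\sim\pi^k_{h\to e}(a)}W_e^k(c).$$
The exits that $h$ draws for evaluation in round $k$ are independent of the round-$k$ policies and of the round-$k$ value tables of its exits. Given those tables, $\hat U_h^k(a)$ is thus an average of $M$ independent $[0,1]$-valued variables with mean $U_h^k(a)$. There are at most $v^d$ contexts. Hoeffding's lemma and the usual maximal inequality give
$$\mathbb E\,\zeta_h^k\le\sqrt{\frac{d\ln v}{2M}},\qquad\text{where }\zeta_h^k\triangleq\max_a\bigl(U_h^k(a)-\hat U_h^k(a)\bigr).\tag{5}$$

Let $W^k$ denote the single entry of the root's value table. We first show that LAPS nearly attains this value.

**Lemma 1.** *Given that the root chooses $k$, we have $\mathbb Ef(\mathbf x)\le\mathbb EW^k+n\sqrt{d\ln v/(2M)}$.*

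*Proof.* Draw $\omega\sim p$ independently of the algorithm, and let $h_1,\dots,h_{n+1}=\omega$ be the heads on its path. For the analysis, let the dummy nodes follow Algorithm 1 too. Let $a_i$ be the context received by $h_i$, and for $i\le n$ let $a_i'$ be its replacement. Then $a_{i+1}$ extends $a_i'$ by the values actually chosen in layer $i$.

If $a_{n+1}$ differs from $\mathbf x$ in layer $j$, then some $h_i$ with $j<i\le n$ has altered that layer. By (1),
$$g_\omega(\mathbf x)\le g_\omega(a_{n+1})+\sum_{i\le n}\sum_{j<i}\lambda_j(\omega)\,\mathbb I\{a_i\text{ and }a_i'\text{ differ in layer }j\}.$$
Given $h_i$, the leaf $\omega$ is independent of $(a_i,a_i')$, and $\lambda_j(\omega)$ has mean $\lambda_j(h_i)$. Hence
$$\mathbb Ef(\mathbf x)\le\mathbb EW^k_{h_{n+1}}(a_{n+1})+\sum_{i\le n}\mathbb E\,\delta_{h_i}(a_i,a_i').\tag{6}$$

Given the tables, $h_i$ and $a_i'$, we have $h_{i+1}\sim P_{h_i}$ and $a_{i+1}\sim\pi^k_{h_i\to h_{i+1}}(a_i')$. Since $a_i'$ attains the minimum in (2),
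$$\mathbb EW^k_{h_{i+1}}(a_{i+1})=\mathbb EU^k_{h_i}(a_i')\le\mathbb E\bigl[W^k_{h_i}(a_i)-\delta_{h_i}(a_i,a_i')+\zeta^k_{h_i}\bigr].$$
Sum over $i\le n$ and substitute into (6). The $\delta$ terms cancel, and (5) bounds the remaining errors. ∎

**Lemma 2.** *We have $\frac1K\sum_k\mathbb EW^k\le f^*+(r+1)\sqrt{L\ln v/(2K)}$.*

*Proof.* Fix an optimal assignment $\mathbf x^*$, and let $a_u^*$ be the context it gives to $u$. Fix a head $h$ in layer $i\le n$.

For a node $u$ of layer $i$ in the subtree of $h$, let $q(u)$ be the probability that the path from $h$ to $e\sim Q_h$ passes through $u$. Conditionally on this event, $e$ has law $Q_u$. Also $\sum_uq(u)=L$. The potential
$$\Phi^k\triangleq-\sum_uq(u)\ln\pi_u^k(x_u^*\mid a_u^*)$$
is therefore non-negative, with $\Phi^1\le L\ln v$.

Condition on the tables of round $k$. For $u$ on the path from $h$ to an exit $e$, put
$$Z(u,e)\triangleq\mathbb E_{c\sim\pi^k_{u\to e}(a_u^*)}\exp\bigl(-\eta W_e^k(c)/\lambda_i(e)\bigr),$$
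where $c=a_e^*$ when $u=e$. Suppose that $u$ draws $e$ in the improvement step, and let $u'$ be its child towards $e$. Then (3) says
$$\frac{\pi_u^{k+1}(x_u^*\mid a_u^*)}{\pi_u^k(x_u^*\mid a_u^*)}=\frac{Z(u',e)}{Z(u,e)}.$$
Take logarithms, average over the draw of $u$, and sum over $u$ with weights $q(u)$. Since $q(u)Q_u(e)=Q_h(e)$, the terms telescope along each path:
$$\mathbb E[\Phi^k-\Phi^{k+1}]=\mathbb E_{e\sim Q_h}\Bigl[-\frac{\eta W_e^k(a_e^*)}{\lambda_i(e)}-\ln Z(h,e)\Bigr].$$

The contexts $c$ in $Z(h,e)$ all extend $a_h^*$, so they differ only in layer $i$. By (4), the variable $W_e^k(c)/\lambda_i(e)$ lies in an interval of length one. Hoeffding's lemma gives
$$\ln Z(h,e)\le-\frac{\eta\,\mathbb E_cW_e^k(c)}{\lambda_i(e)}+\frac{\eta^2}8.$$
Using $Q_h(e)/\lambda_i(e)=P_h(e)/\lambda_i(h)$, we obtain
$$\mathbb E[\Phi^k-\Phi^{k+1}]\ge\frac\eta{\lambda_i(h)}\Bigl(U_h^k(a_h^*)-\mathbb E_{e\sim P_h}W_e^k(a_e^*)\Bigr)-\frac{\eta^2}8.$$

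Now remove the conditioning, and note that $\mathbb EW_h^k(a_h^*)\le\mathbb E\hat U_h^k(a_h^*)=\mathbb EU_h^k(a_h^*)$. Summing over $k$ yields
$$\frac1K\sum_k\mathbb E\Bigl[W_h^k(a_h^*)-\mathbb E_{e\sim P_h}W_e^k(a_e^*)\Bigr]\le\lambda_i(h)\Bigl(\frac{L\ln v}{\eta K}+\frac\eta8\Bigr)=\lambda_i(h)\sqrt{\frac{L\ln v}{2K}}.$$
Multiply by $p(h)$ and sum over all non-leaf heads. The left side telescopes to $\frac1K\sum_k\mathbb EW^k-f^*$. On the right, the coefficients sum to $\sum_\omega p_\omega\sum_i\lambda_i(\omega)\le r+1$. ∎

Theorem 3 follows by averaging Lemma 1 over $k$ and applying Lemma 2.

### A.2 From games to DCOPs

We use three published results.

**Codes** (Spielman, 1996). There is $\gamma>0$ such that for every $k$ there is a systematic linear code $\mathrm{Enc}:\mathbb F_2^k\to\mathbb F_2^{O(k)}$ of relative distance at least $\gamma$, computed by a circuit of size $O(k)$. To *decode* a word means to take the message of a nearest codeword, with a fixed rule for ties.

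**Proofs of proximity** (Ben-Sasson and Sudan, 2008; Dinur, 2007). For every $\gamma'>0$ there is a constant $q$ such that every Boolean circuit of size $s$ has a randomised verifier of the following kind. It makes $q$ non-adaptive queries to an input and to a proof of $\tilde O(s)=s\log^{O(1)}s$ bits. Every satisfying input has a proof that is always accepted. If an input has relative distance at least $\gamma'$ from every satisfying input, then every proof is rejected with probability at least $1/2$.

**Disjointness** (Kalyanasundaram and Schnitger, 1992). Two parties with shared randomness need $\Omega(N)$ bits to decide, with error at most $1/4$, whether their subsets of an $N$-element set intersect.

**Definition 3 (Lookup game).** A lookup game for tables $T:\{0,1\}^\ell\to\{0,1\}$ is a fixed sequence of moves. In each move, either public coins are tossed, or a player writes a bit string of prescribed length. The first move writes $z\in\{0,1\}^\ell$.

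There are finitely many *tests*, with weights summing to one. Each is attached to a move. It applies a circuit, determined by the coins so far, to at most four strings written so far and to a *secret*. The secret is a string of prescribed length, determined by $T$ and the coins so far.

A *strategy* specifies every written string as a function of the preceding coins. Its *loss* is the weighted probability of failing a test. The game has *gap* $\sigma$ if, for all $T$ and $z$:

- when $T(z)=1$, some strategy starting with $z$ has loss $0$;
- when $T(z)=0$, every strategy starting with $z$ has loss at least $\sigma$.

A string is *live* at a move if it has been written by then and is read by a test attached to that move or a later one.

**Lemma 3.** *There is an absolute constant $c>0$ with the following property. Suppose that a lookup game has gap $\sigma$ and test circuits of size at most $s$, counting inputs. Suppose that it writes $A$ bits in total, of which at most $A'$ are live at any move. Then there is a family of DCOPs with $v=3$ and $r=2$, differing only in unary constraints, on a pseudo-tree of depth $O(A)+\tilde O(s)$ and width $O(A')+\tilde O(s)$, on which expected regret $c\sigma$ requires $\Omega(2^\ell)$ bits on one link. Estimating $f^*$ within $c\sigma$ with probability $3/4$ requires inspecting $\Omega(2^\ell)$ constraints.*

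*Proof.* We first build a DCOP for a single table $T$.

*The tree.* For every writing move and every history of coins before it, create a *block*: a chain of Boolean variables meant to hold the encoding of the string. It hangs from the last variable of the preceding block of the same history. Coin tosses thus become branchings. Decoding all blocks turns any assignment into a strategy.

*The tests.* Consider a test and a history of coins up to its move. Its *mass* is the weight of the test times the probability of the history. Below the latest block, attach a new block for the secret. Spread half of the mass evenly over unary constraints asking this block to equal the encoded secret. These are the only constraints that depend on $T$.

Repeat each of the at most five relevant blocks so that their lengths are within a factor two of each other. This repeats references to variables and creates no new ones. A circuit of size $O(s)$ checks that the repetitions agree, that the blocks are codewords, and that their messages pass the test. Below the secret block, attach a chain for its proof of proximity, with $\gamma'=\gamma/20$.

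Each outcome of the verifier's randomness gives a predicate on $q$ bits. Express it as a 3-CNF formula of constant size with private auxiliary variables. For each clause, add a variable with three values that names one of its literals, and binary constraints requiring the named literal to be true. The new variables of each predicate form their own chain below the proof. Distribute the other half of the mass over the predicates according to their probabilities, and evenly among the constraints of each. A constraint costs $1$ when violated and $0$ otherwise.

*The gap.* A strategy of loss $0$ gives an assignment of cost $0$. Conversely, take any assignment, and suppose that its decoded strategy fails a test on some history.

If the secret block decodes incorrectly, at least a fraction $\gamma/2$ of its unary constraints is violated. Otherwise, every satisfying input of the circuit carries a different message in some block. It then differs from the assignment in at least a fraction $\gamma/2$ of that block, and so in at least a fraction $\gamma/20$ overall. The verifier rejects with probability at least $1/2$, and each rejecting predicate has a violated constraint.

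In both cases a constant fraction of the mass is lost. The cost is therefore at least $c_0$ times the loss of the decoded strategy, for an absolute constant $c_0>0$.

*Depth and width.* A path from the root meets at most one block per move and the variables of at most one test. A separator contains only variables of live blocks and of one test. This gives the stated bounds.

*The reduction.* Alice and Bob hold tables $T^A$ and $T^B$. Build both DCOPs, identify their first blocks, and halve all weights. Insert one extra agent below the common block, so that Alice's part hangs from a single link. Alice simulates that part, and Bob simulates the rest.

If some $z$ has $T^A(z)=T^B(z)=1$, then $f^*=0$. In any assignment of cost below $c_0\sigma/2$, the common block decodes to such a $z$. Put $c=c_0/8$. By Markov's inequality, a protocol with expected regret $c\sigma$ finds a common element, when there is one, with probability at least $3/4$. The parties verify it with $O(\ell)$ further bits. This decides disjointness, so the link carries $\Omega(2^\ell)$ bits.

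An estimate of $f^*$ within $c\sigma$ also decides disjointness, and inspecting a constraint can be simulated with one bit of communication. ∎

**The equations.** Both of our games use the following system. Let $\mathbb F$ be a finite field of characteristic two. There are rounds $t=0,\dots,R-1$, each with a set $N(t)$ of earlier rounds. The coins of round $t$ are a uniform vector $\alpha_t=(\alpha_{t,s,b})$ over $\mathbb F$, indexed by $s\in N(t)$ and $b\in\{0,1\}$.

Define tables $T_{t,j}:\{0,1\}^{\ell+1-j}\to\mathbb F$ by
$$T_{t,1}\triangleq T,\qquad T_{t,j+1}(\cdot)\triangleq\sum_{s\in N(t)}\sum_b\alpha_{t,s,b}\,T_{s,j}(b,\cdot)\quad(1\le j\le\ell).$$
The last one is a single element $c_t\triangleq T_{t,\ell+1}$, determined by $T$ and $\alpha_0,\dots,\alpha_t$.

A *message* is an array $m_t(j,b)\in\mathbb F$ with $1\le j\le\ell$ and $b\in\{0,1\}$. Write
$$\langle\alpha_t,m\rangle_j\triangleq\sum_{s\in N(t)}\sum_b\alpha_{t,s,b}\,m_s(j,b).$$
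The equations of round $t$ are
$$m_t(1,z_1)=1,\qquad m_t(j+1,z_{j+1})=\langle\alpha_t,m\rangle_j\quad(1\le j<\ell),\qquad c_t=\langle\alpha_t,m\rangle_\ell.\tag{7}$$

The *true message* is $m_t^*(j,b)\triangleq T_{t,j}(b,z_{j+1},\dots,z_\ell)$. It depends on no coins after round $t$. The true messages satisfy the first equation exactly when $T(z)=1$, and they always satisfy the others.

Suppose that $T(z)=0$ and that $m$ satisfies (7) in round $t$. By subtraction, the errors $e\triangleq m-m^*$ then satisfy
$$e_t(1,\cdot)\ne0,\qquad\text{and}\qquad\langle\alpha_t,e\rangle_j\ne0\ \Longrightarrow\ j<\ell\text{ and }e_t(j+1,\cdot)\ne0.\tag{8}$$
Errors are thus pushed towards larger $j$, until they have nowhere to go.

### A.3 Theorem 1

Take $\mathbb F=\mathbb F_2$, $R=16\ell$ and $N(t)=\{0,\dots,t-1\}$. The next lemma says that the equations remain sound even if $\ell$ messages may be rewritten after all the coins are known.

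**Lemma 4.** *Let $T(z)=0$, and let each message $y_t$ be a function of $\alpha_0,\dots,\alpha_t$. With probability at least $3/4$, no sequence $m$ satisfies (7) in all rounds and has $m_t=y_t$ for all but at most $\ell$ values of $t$.*

*Proof.* Suppose that such an $m$ exists. Let $\varphi(t)$ be the largest $j$ for which $e_s(j,\cdot)\ne0$ for some $s\le t$. By (8), $\varphi$ is a non-decreasing map into $\{1,\dots,\ell\}$. Put $\Delta_t\triangleq(m_t-y_t)(\varphi(t),\cdot)\in\mathbb F_2^2$. At most $\ell$ of these vectors are non-zero. Using $\binom{a\ell}{\ell}\le(\mathrm ea)^\ell$, the number of possible pairs $(\varphi,\Delta)$ is at most
$$\binom{17\ell}\ell\binom{16\ell}\ell4^\ell\le(1088\,\mathrm e^2)^\ell<2^{13\ell}.$$

Fix one pair in advance, and define
$$\theta_s\triangleq(y_s-m_s^*)(\varphi(s),\cdot)+\Delta_s.$$
This is a function of $\alpha_0,\dots,\alpha_s$. Call $t\ge1$ *flat* if $\varphi(t)=\varphi(t-1)$. There are at least $R-\ell=15\ell$ flat rounds. For flat $t$, let $\Theta_t$ be the vector whose component at $s<t$ is $\theta_s$ if $\varphi(s)=\varphi(t)$, and zero otherwise.

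Suppose that the pair arises from some $m$, and let $t$ be flat with $\varphi(t)=j$. Then $\Theta_t=(e_s(j,\cdot))_{s<t}$. This vector is non-zero because $\varphi(t-1)=j$. It is orthogonal to $\alpha_t$, since otherwise (8) would give $\varphi(t)>j$.

Now $\Theta_t$ is determined before $\alpha_t$ is drawn. Given the earlier coins, the event that $\Theta_t$ is non-zero and orthogonal to $\alpha_t$ has probability at most $1/2$. The pair therefore arises with probability at most $2^{-15\ell}$. The union bound gives $2^{-2\ell}\le1/4$. ∎

*Proof of Theorem 1.* Regard a sequence of messages as a $2R\times\ell$ matrix with rows $m_t(\cdot,b)$. Given $\nu\in\mathbb F_2^R$, add up the systems (7) with coefficients $\nu_t$. The resulting $\ell+1$ *summed equations* involve $m$ only through three combinations of its rows:
$$\mu_1^\top m=\sum_t\nu_tm_t(\cdot,0),\qquad\mu_2^\top m=\sum_t\nu_tm_t(\cdot,1),\qquad\mu_3^\top m=\sum_t\nu_t\langle\alpha_t,m\rangle.$$
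The vectors $\mu_1,\mu_2,\mu_3$ depend only on the coins. The table enters only through the bit $\sum_t\nu_tc_t$, which will be the secret.

The game has the following moves.

1. The player writes $z$.
2. For each $t$ in turn, $\alpha_t$ is drawn and the player writes a message $y_t$.
3. The player writes the $O(\ell)$ columns $G_q$ of a matrix $G$, as separate strings. Its $2R$ rows are meant to be the encodings of the rows of $y$.
4. Uniform vectors $\nu\in\mathbb F_2^R$ and $\mu_0\in\mathbb F_2^{2R}$ are drawn.
5. The player writes one string $(\psi_0,\dots,\psi_3)$, where $\psi_i\in\mathbb F_2^\ell$ is meant to be $\mu_i^\top y$.

Three families of tests are attached to the last move. Each has total weight $1/3$, spread evenly.

- (a) For each $t$ and $q$: for both $b$, entry $(t,b)$ of $G_q$ equals $\mathrm{Enc}(y_t(\cdot,b))_q$.
- (b) For each $q$: $\mathrm{Enc}(\psi_i)_q=\mu_i^\top G_q$ for $i=0,\dots,3$.
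- (c) The summed equations hold with $\psi_i$ in place of $\mu_i^\top m$.

The game writes $O(\ell^2)$ bits, and its tests have size $O(\ell)$. If $T(z)=1$, the true messages give loss $0$.

Let $T(z)=0$ and put $\sigma_0\triangleq\gamma/100$. Condition on $\alpha$, which fixes $y$ and $G$. Suppose that the conditional loss is below $\sigma_0$.

By (b) and Markov's inequality, $\mu_0^\top G$ is within relative distance $6\sigma_0$ of the code for more than half of all $\mu_0$. Every vector $\mu$ is a sum of two such vectors. Hence $\mu^\top G$ always differs from its nearest codeword by an error $E(\mu)$ of relative weight at most $12\sigma_0$.

The word $E(\mu)+E(\mu')+E(\mu+\mu')$ is a codeword of relative weight at most $36\sigma_0<\gamma$, so it is zero. Thus $E$ is linear. A coordinate on which $E$ is not identically zero is non-zero for half of all $\mu$, so such coordinates form a fraction at most $24\sigma_0$. Outside them, $G$ equals the row-wise encoding of a matrix $m$. Any two distinct codewords differ outside them on at least a fraction $\gamma-24\sigma_0\ge3\gamma/4$ of all coordinates.

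If $m_t\ne y_t$ for more than $\ell=R/16$ rounds, then (a) contributes a loss of at least $\frac13\cdot\frac1{16}\cdot\frac{3\gamma}4>\sigma_0$.

If $m$ violates (7) in some round, it violates the summed equations with probability at least $1/2$ over $\nu$. In that event either (c) fails, or some $\psi_i\ne\mu_i^\top m$ and at least a fraction $3\gamma/4$ of (b) fails. The loss is then at least $\frac12\cdot\frac13\cdot\frac{3\gamma}4>\sigma_0$.

So $m$ is a sequence of the kind excluded by Lemma 4. The conditional loss is therefore at least $\sigma_0$ with probability at least $3/4$, and the game has gap $3\sigma_0/4$.

Lemma 3 now gives depth $O(\ell^2)$ and a lower bound of $\Omega(2^\ell)$. We choose $\ell=\Theta(\sqrt d)$. The game uses $O(\ell^2)$ coins, so the instances have $2^{O(d)}$ agents. ∎

### A.4 Theorem 2

To keep the width small, we use more rounds but remember only a few of them. Fix an integer $J\ge1$ and the smallest field $\mathbb F$ of characteristic two with $|\mathbb F|\ge8J$. Put
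$$\beta\triangleq2^{\lceil32\ln(\ell+1)/J\rceil},\qquad R\triangleq\beta^J,\qquad\Lambda\triangleq\log_2R\ge32\ln(\ell+1),$$
$$N(t)\triangleq\{s<t:\ \beta^i\text{ divides }s\text{ and }t-s<\beta^{i+1}\text{ for some }0\le i<J\}.$$
Then $|N(t)|\le J\beta$. Moreover, if $s<t\le t'$ and $s\in N(t')$, then $s\in N(t)$. Call $(s,t)$ an *edge* if $s\in N(t)$.

Any two rounds $s<t$ are joined by a *route* of at most $J$ edges. Let $s_i\triangleq\beta^i\lceil s/\beta^i\rceil$, and let $i<J$ be the largest index with $s_i\le t$. The route is $s_0,s_1,\dots,s_i,t$, with repetitions removed.

Identify rounds with their $\Lambda$-bit expansions, most significant bit first. A *random pair* $s<t$ is drawn as follows. Choose a uniform position $i\le\Lambda$ and a uniform common prefix of length $i-1$. Set bit $i$ to $0$ in $s$ and to $1$ in $t$. Choose the remaining bits independently and uniformly.

**Lemma 5.** *For every map $\varphi$ from rounds to $\{0,\dots,\ell\}$, a random pair has $\varphi(s)\ge\varphi(t)$ with probability at least $1/4$.*

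*Proof.* Given the position and the prefix, let $\tau$ be the total variation distance between the laws of $\varphi(s)$ and $\varphi(t)$. Each law is at distance $\tau/2$ from their average. For a uniform round $X$, the chain rule and Pinsker's inequality give
$$\ln(\ell+1)\ge\sum_{i=1}^\Lambda I\bigl(\varphi(X);X_i\mid X_1,\dots,X_{i-1}\bigr)\ge\frac\Lambda2\,\mathbb E\tau^2.$$
Hence $\mathbb E\tau\le1/4$. Replacing $t$ by a conditionally independent copy of $s$ shows that $\mathbb P(\varphi(s)<\varphi(t))\le\frac12+\mathbb E\tau\le\frac34$. ∎

*Proof of Theorem 2.* The player first writes $z$. Round $t$ then has three moves. The player writes one string containing claimed copies of the messages $y_s$ for $s\in N(t)$. Next $\alpha_t$ is drawn. Finally the player writes a message $y_t$.

Each edge $(s,t)$ has a test, attached to the writing of $y_t$, with secret $c_t$. It checks that:

- $y_s(1,z_1)=1$;
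- the copy of $y_s$ written in round $t$ is correct;
- (7) holds in round $t$, with $y_t$ as $m_t$ and the copies as the earlier messages.

The weight of this test is the probability of obtaining the edge by drawing a random pair and then a uniform edge of its route. Tests of weight zero are omitted. If $T(z)=1$, the true messages give loss $0$.

Let $T(z)=0$. Define $\varphi(t)$ as the largest $j$ with $y_t(j,\cdot)\ne m_t^*(j,\cdot)$, or $0$ if there is none. Let $j_t$ be the largest index at which some copy written in round $t$ differs from the corresponding true message. Call round $t$ *lucky* if $j_t$ exists and the errors $e$ of the copies satisfy $\langle\alpha_t,e\rangle_{j_t}=0$. The copies precede $\alpha_t$, so this has probability at most $1/|\mathbb F|$.

Suppose that the test of $(s,t)$ passes and $t$ is not lucky. The first two checks give $j_t\ge\varphi(s)\ge1$. By (8), the third gives $\varphi(t)>j_t$. So $\varphi$ strictly increases along the edge.

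Apply Lemma 5 for each outcome of the coins, and take a union bound along the route:
$$\frac14\le J\cdot\text{loss}+\frac J{|\mathbb F|}.$$
The game therefore has gap $1/(8J)$.

During round $t$, only $z$, the strings of that round, and the $y_s$ with $s\in N(t)$ can be live. Their total length is $O_J(\ell\beta)$, and so is the size of each test. Since $32\ln2<23$, Lemma 3 gives width at most $\ell^{1+23/J}$ for large $\ell$.

Choose $J=\lfloor c/(8\epsilon)\rfloor$ and $\ell=\lfloor w^{1/(1+23/J)}\rfloor$. Regret $\epsilon$ then requires $\Omega(2^\ell)$ bits, which exceeds $2^{w^{1-23/J}}$ for large $w$. Finally, $23/J=O(\epsilon)$. ∎

### A.5 Collected proofs

*Corollary 1.* Let $F(\mathbf y)\triangleq\min_{\mathbf x}f(\mathbf y,\mathbf x)$. In one trial, draw $\omega\sim p$, run LAPS for the at most $d$ agents on its path, and record $g_\omega(\mathbf y,\mathbf x)$. The sampled constraints do not depend on the cost values, so the same samples serve every $\mathbf y$.

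By Theorem 4, the recorded number lies in $[0,1]$ and has mean in $[F(\mathbf y),F(\mathbf y)+\epsilon]$. Average $\lceil\ln(8v^d)/(2\epsilon^2)\rceil$ independent trials. Hoeffding's inequality and a union bound over $\mathbf y$ finish the proof. ∎

*Corollary 2.* Take a path decomposition with bags of size at most $k+1$. Assign each constraint to a bag containing its scope. In the order of the bags, lay the constraints out in $[0,1)$ as consecutive intervals of lengths $p_\omega$. Let $I_u$ be the smallest interval covering all constraints that involve $u$. A point of $I_u$ belongs to a constraint whose bag contains $u$, so $\sum_u|I_u|\le k+1$.

Let $l_u$ be the power of two in $[2r|I_u|/\epsilon,\,4r|I_u|/\epsilon)$. Shift all dyadic grids by one uniform offset in $[0,\max_ul_u)$. Call $u$ *cut* if $I_u$ does not lie in a single cell of length $l_u$. This has probability at most $\epsilon/(2r)$. For some offset, the constraints involving a cut variable thus have weight at most $\epsilon/2$. Fix that offset and remove them.

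Each uncut variable has a cell $C_u\supseteq I_u$ of length $l_u$, and any two cells are nested or disjoint. Order the variables by inclusion of their cells, larger cells above, breaking ties in a fixed order. This gives a forest in which every remaining scope lies on a path from a root.

The depth of $u$ is at most the number of cells covering any given point of $C_u$. Also $\sum_u|C_u|\le4r(k+1)/\epsilon$. By Markov's inequality, the points covered by more than $8r(k+1)/\epsilon^2$ cells have measure at most $\epsilon/2$. Removing the constraints that involve a variable deeper than this therefore costs at most a further $\epsilon/2$.

Add a common root, and attach all unused variables directly to it. The removals change $f^*$ by at most $\epsilon$, so Corollary 1 gives the estimate. ∎

*Corollary 3.* For the upper bound, condition on $\xi_1$. Take the histories as agents and the complete trajectories as constraints, weighted by their probabilities. An assignment is then a policy. Condition (1) holds with
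$$\lambda_i\equiv\tfrac1n+\tfrac rd\cdot(\text{number of stages in layer }i).$$
With this choice $Q_u=P_u$, so every draw is one simulator call. Only the $d$ agents on the realised history need to act, and Theorem 4 applies.

For the lower bound, use the equations of Appendix A.3 with two tables $T^A$ and $T^B$. The actions are bits. The first actions are meant to form $R$ copies of $\mathrm{Enc}(z)$. A fair coin then selects one table. In each round $t$, the coins $\alpha_t$ are revealed, and the next actions are meant to form $\mathrm{Enc}(m_t)$. This takes $\Theta(\ell^2)$ stages. Choose $\ell=\Theta(\sqrt d)$, and pad with irrelevant stages up to $d$.

Call a word *valid* if it encodes some $(z,m)$ satisfying (7) in all rounds for the selected table. The cost is $1/d$ times the Hamming distance from the actions to the nearest valid word, or $1$ if there is none. One action changes it by at most $1/d$. If the tables have a common element, the optimal expected cost is $0$.

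Decode the actions to obtain $z$ and messages $y_t$. A valid word at distance below $\gamma\ell^2/2$ has the same $z$, and has $m_t=y_t$ in all but at most $\ell$ rounds. Fix the planner's own randomness, including that of the simulator. By Lemma 4, if $z$ is not a common element, the expected cost is at least
$$\frac12\cdot\frac34\cdot\frac{\gamma\ell^2}{2d}=\Omega(1).$$
A planner with small enough constant regret therefore finds a common element, when there is one, with probability at least $3/4$.

Alice and Bob can answer a simulator call using shared randomness and the $R$ bits $c_0,\dots,c_{R-1}$. By the disjointness bound, $\Omega(2^\ell/\ell)=2^{\Omega(\sqrt d)}$ calls are needed. ∎
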